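\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator\supp{supp}
\DeclareMathOperator\Ad{Ad}
\DeclareMathOperator\ad{ad}
\DeclareMathOperator\Aut{Aut}
\DeclareMathOperator\Hom{Hom}
\DeclareMathOperator\vol{vol}
\DeclareMathOperator\rank{rank}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
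\newcommand{\ball}{\mathbb{B}}

\title[Convolutional layers, reproducing kernels, and amenability]{Convolutional Layers, Reproducing Kernels,\\ and Amenability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Aronsson states that a $G$-equivariant layer between homogeneous vector bundles over $G/K$ is convolutional if it maps into an invariant reproducing kernel Hilbert space (RKHS). Here $G$ is a unimodular Lie group and $K$ is compact. We replace this sufficient condition by a necessary and sufficient one, valid for all second countable locally compact groups and for arbitrary closed stabilizers, which may differ between input and output. We then determine, for every Lie group $G$ and compact subgroup $K$, whether RKHS are the only closed invariant subspaces for which Aronsson's conclusion holds. They are if and only if some closed amenable subgroup of $G$ has only open orbits on $G/K$. In all other cases, such as $G=SL(2,\mathbb{R})$ with $K$ trivial, we construct a closed invariant subspace that has no reproducing kernel, although every equivariant layer into it is convolutional.
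\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Neural networks that respect a symmetry group $G$ are assembled from linear maps that commute with $G$. In \emph{$G$-equivariant convolutional neural networks (GCNNs)} \cite{CW,CGW}, these maps are parametrized by convolution kernels. It is therefore a basic problem to decide which equivariant maps have such a kernel.

Aronsson \cite{Ar} studied this problem for bounded operators between spaces of square-integrable sections of homogeneous vector bundles over $G/K$, with $G$ a unimodular Lie group and $K$ compact. The identity operator shows that a kernel need not exist. The main result of that paper \cite[Theorem 14]{Ar}, which we call the \emph{RKHS criterion}, provides a kernel whenever the range of the layer lies in a closed invariant subspace that is a reproducing kernel Hilbert space.

Two questions remain. The first concerns individual layers: the RKHS criterion misses even the convolution with a Gaussian on $\mathbb{R}$, whose range is dense, so what is the exact condition? The second concerns subspaces. Say that a subspace \emph{forces convolutions} if every equivariant layer into it, from any homogeneous bundle with compact stabilizer, is convolutional. Are there closed invariant subspaces with this property other than RKHS? We answer both questions.
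\begin{itemize}
\item An equivariant layer is convolutional if and only if it sends every \emph{dominated} feature map to a continuous one (Theorem \ref{thm:exact}). On $\mathbb{R}^n$, a function is dominated when its essential suprema over unit cubes are square-summable. The group need not be unimodular or Lie, the stabilizers need not be compact, and the homogeneous space may change across the layer. This removes the restrictions listed in \cite[Section 4]{Ar}.

\item Let $G$ be any Lie group and $K$ a compact subgroup. If a closed amenable subgroup of $G$ has only open orbits on $G/K$, then the RKHS criterion has a converse: a closed invariant subspace forces convolutions if and only if it is a RKHS.

\item For every other pair $(G,K)$, and every nonzero homogeneous vector bundle over $G/K$, some closed invariant subspace forces convolutions without being a RKHS. These last two statements form our main result, Theorem \ref{thm:main}.
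\end{itemize}

In the GCNN literature, Kondor and Trivedi \cite{KT} treat compact groups, and Cohen, Geiger and Weiler \cite{CGW} treat layers that are assumed to be integral operators. Fluhr \cite{Fl} allows non-compact stabilizers and relaxes unimodularity, again starting from integral transforms, and Nyholm et al.\ \cite{NCWP} extend the framework to non-linear maps. In operator theory, Bukhvalov \cite{Bu} characterized integral operators on general measure spaces through almost everywhere convergence of images of order-bounded sequences. Theorem \ref{thm:exact} may be seen as a counterpart in which equivariance reduces the test to continuity of single outputs. Its proof uses classical tools. In particular, the function spaces involved are versions of Wiener's amalgam spaces \cite{FS}, whose connection with convolution integrals is well known \cite{BS,St}.

The closest predecessor of Theorem \ref{thm:main} is Helgason's extension \cite{He} of a theorem of Littlewood: a function on a compact group is square-integrable if all unitary randomizations of its Fourier series represent integrable functions. This is essentially the case of Proposition \ref{prop:amenable} in which $G$ is compact. Related multiplier theorems for non-compact groups appear in \cite{EHR,FS}, and a non-equivariant relative is the study of Carleman operators as a right ideal of integral operators \cite{HS}. We have not found the amenability dichotomy, or the subspaces of Section \ref{subsec:construction}, in the literature. Our proofs borrow Reiter's averaging over amenable subgroups \cite{RS}, the noncommutative Grothendieck inequality \cite{Pi,Ha}, and Herz's approach to convolution estimates on semisimple groups \cite{Hz,CPS}. For an earlier use of noncommutative inequalities of this kind in coefficient problems, see \cite{LP}.

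Section \ref{sec:foundations} fixes the setting. Section \ref{subsec:exact} proves the exact criterion, and Section \ref{subsec:forcing} introduces the norms used for the second question. The amenable case is treated in Section \ref{subsec:amenable} and the remaining case in Sections \ref{subsec:boundary}--\ref{subsec:construction}. Section \ref{subsec:main} combines the two and gives examples. Section \ref{sec:discussion} lists what is left open.

\section{Foundations of equivariant layers}\label{sec:foundations}

We first set up feature maps and layers without assuming unimodularity or compact stabilizers.

\subsection{Induced representations}

Let $G$ be a second countable locally compact group, with left Haar measure $\mathrm{d}g$ and modular function $\Delta=\Delta_G$. We write
\[
(\lambda(y)f)(g)=f(y^{-1}g),\qquad (R(y)f)(g)=\Delta(y)^{1/2}f(gy).
\]
On $L^2(G)$, these are equivalent unitary representations. For $\beta\in L^1(G)$ we have $\lambda(\beta)f=\beta*f$ and $\lambda(\beta)^*=\lambda(\beta^*)$, where $\beta^*(g)=\Delta(g)^{-1}\overline{\beta(g^{-1})}$. The nonzero nonnegative functions in $C_c(G)$ form the set $C_c^+(G)$. The Haar probability measure of a compact subgroup $K$ is denoted by $m_K$ or $\mathrm{d}k$.

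Let $L\le G$ be a closed subgroup and $(\rho,V_\rho)$ a representation of $L$. Representations of stabilizers are always assumed to be continuous, unitary, nonzero and finite-dimensional. Fix a Bruhat function, that is, a continuous $\theta\ge0$ on $G$ with $\int_L\theta(gl)\dd l=1$ for all $g$.

\begin{definition}
The Hilbert space $L^2(G;\rho)$ of \emph{feature maps} consists of the Borel functions $f:G\to V_\rho$, modulo equality almost everywhere, such that
\begin{equation}\label{eq:feature}
f(gl)=\Big(\frac{\Delta_L(l)}{\Delta_G(l)}\Big)^{1/2}\rho(l)^{-1}f(g)\quad(g\in G,\ l\in L),\qquad
\|f\|^2:=\int_G\theta|f|^2\dd g<\infty .
\end{equation}
A feature map is called \emph{continuous} if it has a continuous representative.
\end{definition}

This is the usual model of the induced representation \cite{Fo,Ma}. Its elements are the square-integrable sections of $G\times_\rho V_\rho$, twisted by half-densities, and $G$ acts unitarily by $\lambda$. When $L$ is compact we take $\theta=1$, and recover the subspace of $L^2(G,V_\rho)$ used in \cite{Ar}.

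We need three standard facts. First, $L^2(G;\rho)$ embeds continuously in $L^2_{\mathrm{loc}}(G,V_\rho)$, so $\beta*f$ is a continuous feature map for every $\beta\in C_c(G)$. Second, $|f|$ belongs to $L^2(G;1_L)$, where $1_L$ is the trivial representation of $L$. Third, a Borel section of $G\to G/L$ gives Borel maps $e_1,\dots,e_{\dim\rho}:G\to V_\rho$ that form an orthonormal basis at each point and satisfy
\begin{equation}\label{eq:frame}
e_a(gl)=\rho(l)^{-1}e_a(g).
\end{equation}

\subsection{$G$-equivariant and convolutional layers}

Let $K\le G$ be another closed subgroup, with a representation $(\sigma,V_\sigma)$.

\begin{definition}\label{def:layer}
A \emph{$G$-equivariant layer} is a bounded linear map $\phi:L^2(G;\rho)\to L^2(G;\sigma)$ that commutes with $\lambda$. It is \emph{convolutional} if there is a Borel function $\kappa:G\to\Hom(V_\rho,V_\sigma)$ such that, for each $f\in L^2(G;\rho)$, the Lebesgue integral
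\begin{equation}\label{eq:conv}
(\kappa\star f)(g)=\int_G\kappa(g^{-1}g')f(g')\dd g'=\int_G\kappa(x)f(gx)\dd x
\end{equation}
exists and equals $(\phi f)(g)$ for almost every $g$.
\end{definition}

\begin{remark}
Existence almost everywhere is the sense in which general integrable kernels define convolutional layers, as in \cite[Lemma 12]{Ar}.
\end{remark}

\begin{definition}
A closed invariant subspace $\cH\subseteq L^2(G;\sigma)$ is a \emph{RKHS} if its elements are continuous and the evaluation $f\mapsto f(e)$ is bounded on $\cH$.
\end{definition}

This agrees with the definition in \cite{Ar}. Indeed, in an invariant Hilbert space of functions with bounded evaluations, $f(g)=(\lambda(g^{-1})f)(e)$ depends continuously on $g$.

\section{Criteria for convolutional layers}

We begin with individual layers, in the generality of Section \ref{sec:foundations}, and then turn to conditions on the range.

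\subsection{Dominated feature maps}\label{subsec:exact}

\begin{definition}
A feature map $f\in L^2(G;\rho)$ is \emph{dominated} if $|f|\le\beta*F$ almost everywhere, for some $\beta\in C_c^+(G)$ and some nonnegative $F\in L^2(G;1_L)$.
\end{definition}

The condition restricts only the size of $f$. Dominated feature maps are locally essentially bounded, but they need not have any continuity.

\begin{lemma}\label{lem:kernel}
For a Borel function $\kappa:G\to\Hom(V_\rho,V_\sigma)$, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $f\in L^2(G;\rho)$, the integral \eqref{eq:conv} exists for almost every $g$.
\item[(b)] $\int_G|\kappa|\,(\beta*F)\dd g<\infty$ for all $\beta\in C_c^+(G)$ and all nonnegative $F\in L^2(G;1_L)$.
\end{enumerate}
In this case $\kappa$ and all the functions $\kappa\star f$ are locally integrable, and $\kappa\star f$ is continuous whenever $f$ is dominated.
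\end{lemma}

\begin{proof}
Assume (a), and let $U$ be a compact neighborhood of $e$. Given $\beta$, choose $\beta'\in C_c^+(G)$ with $\beta(x)\le\beta'(gx)$ for all $g\in U$ and $x\in G$. Then $(\beta*F)(x)\le(\beta'*F)(gx)$. Apply (a) to the feature maps $(\beta'*F)e_a$. Since $|\kappa(x)|\le\sum_a|\kappa(x)e_a(gx)|$, we get
\[
\int_G|\kappa(x)|\,(\beta'*F)(gx)\dd x<\infty
\]
for almost every $g\in U$. Any one such $g$ gives (b).

Assume (b). By Tonelli's theorem,
\begin{equation}\label{eq:tonelli}
\int_G\beta(u)\int_G|\kappa(x)|\,|f(u^{-1}x)|\dd x\dd u=\int_G|\kappa|\,(\beta*|f|)\dd g<\infty
\end{equation}
for all $\beta\in C_c^+(G)$. This gives (a) and the local integrability of $\kappa\star f$. If $F>0$ everywhere, then $\beta*F$ is continuous and strictly positive, so $\kappa$ is locally integrable too.

Finally, let $|f|\le\beta*F$ and let $U\subset G$ be compact. There is $\beta''\in C_c^+(G)$ such that, for each $g\in U$, we have $|f(gx)|\le(\beta''*F)(x)$ for almost every $x$. By (b), $\kappa\star f$ is the uniform limit on $U$ of the functions $(1_{C_n}\kappa)\star f$, where the compact sets $C_n$ exhaust $G$. These functions are continuous, because $f$ is locally essentially bounded and translation is continuous in $L^1(G)$.
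\end{proof}

The last property turns out to characterize convolutional layers.

\begin{theorem}\label{thm:exact}
Let $G$ be a second countable locally compact group, and let $\rho,\sigma$ be representations of closed subgroups $L,K\le G$. A $G$-equivariant layer $\phi:L^2(G;\rho)\to L^2(G;\sigma)$ is convolutional if and only if $\phi f$ is continuous for every dominated $f$.
\end{theorem}

\begin{proof}
Necessity is part of Lemma \ref{lem:kernel}. For sufficiency, fix a strictly positive function of the form $F_0=\beta*F$ with $F\in L^2(G;1_L)$ nonnegative. Let $m$ be the image on $G/L$ of the finite measure $\theta F_0^2\dd g$. With the frame \eqref{eq:frame}, the map
\[
u=(u_a)\longmapsto f_u=F_0\sum_a u_ae_a
\]
is unitary from $L^2(m)^{\dim\rho}$ onto $L^2(G;\rho)$.

Let $h_n\in C_c^+(G)$ have integral one and supports shrinking to $e$, and fix $v\in V_\sigma$. By the Riesz representation theorem there are $k_{n,a}\in L^2(m)$ with
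\[
\int_G h_n(g)\langle(\phi f_u)(g),v\rangle\dd g=\sum_a\int_{G/L}k_{n,a}u_a\dd m .
\]
If $f_u$ is dominated, the left side tends to $\langle(\phi f_u)(e),v\rangle$. In that case $F_0bu_ae_a$ is also dominated, for every $b\in L^\infty(m)$ and every $a$. Hence $(k_{n,a}u_a)_n$ is a weak Cauchy sequence in $L^1(m)$. It converges weakly, since $L^1(m)$ is weakly sequentially complete.

Taking $u=(1,\dots,1)$, we find that $k_{n,a}$ converges weakly to some $k_a\in L^1(m)$. For a general dominated $f_u$, the weak limit of $k_{n,a}u_a$ equals $k_au_a$ on each set where $u_a$ is bounded, and hence almost everywhere. So $k_au_a\in L^1(m)$ and
\[
\langle(\phi f_u)(e),v\rangle=\sum_a\int k_au_a\dd m
=\int_G\theta(x)F_0(x)\sum_ak_a(xL)\langle f_u(x),e_a(x)\rangle\dd x .
\]
Letting $v$ run through an orthonormal basis, we obtain a Borel kernel $\kappa$ such that
\begin{equation}\label{eq:at-e}
\kappa f\in L^1(G,V_\sigma)\quad\text{and}\quad(\phi f)(e)=\int_G\kappa(x)f(x)\dd x
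\end{equation}
for all dominated $f$. Applied to feature maps of the form $(\beta*F)e_a$, this shows that $\kappa$ satisfies Lemma \ref{lem:kernel}(b).

Now let $f\in L^2(G;\rho)$ and $\beta\in C_c^+(G)$ be arbitrary. Then $\beta*f$ is dominated, and $\phi(\beta*f)=\beta*\phi f$ by equivariance. By \eqref{eq:at-e} and Fubini's theorem, which \eqref{eq:tonelli} justifies,
\[
\int_G\beta(u)(\phi f)(u^{-1})\dd u=\int_G\kappa\,(\beta*f)\dd g=\int_G\beta(u)(\kappa\star f)(u^{-1})\dd u .
\]
As $\beta$ is arbitrary, $\phi f=\kappa\star f$ almost everywhere.
\end{proof}

Elements of a RKHS are continuous, so the RKHS criterion follows at once, now without its restrictions on $G$, $K$ and $L$. We can also complete the results for finite and discrete abelian groups in \cite[Section 3.5]{Ar}.

\begin{corollary}
Every $G$-equivariant layer into $L^2(G;\sigma)$ is convolutional if and only if $G/K$ is discrete.
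\end{corollary}

\begin{proof}
If $K$ is open, all elements of $L^2(G;\sigma)$ are continuous by \eqref{eq:feature}. Otherwise, choose disjoint nonempty open sets $O_n\subset G/K$ converging to $eK$, and let $O=\bigcup_nO_{2n}$. In the notation of the last proof, with $(L,\rho)=(K,\sigma)$, the feature map $1_OF_0e_1$ is dominated and has no continuous representative. So the identity layer is not convolutional.
\end{proof}

\begin{example}
Let $G=\mathbb{R}$, with trivial stabilizers. The integrable kernel $|x|^{-3/4}e^{-|x|}$ defines a convolutional layer. It does not map into a RKHS, since its kernel would then be square-integrable. In the other direction, the Fourier multiplier $e^{i\xi^2}$ acts on compactly supported inputs through a smooth kernel of constant modulus, and sends them to continuous functions. That kernel violates Lemma \ref{lem:kernel}(b), so the layer is not convolutional. Compactly supported inputs therefore do not suffice in Theorem \ref{thm:exact}.
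\end{example}

\subsection{Subspaces that force convolutions}\label{subsec:forcing}

For the rest of the paper, $G$ is a second countable Lie group and $K$ is compact. Their identity components are $G_0$ and $K_0$. We do not assume that $G$ is connected, unimodular or of type I.

\begin{definition}\label{def:forcing}
A linear subspace $\cH\subseteq L^2(G;\sigma)$ \emph{forces convolutions} if, for every compact subgroup $L\le G$ and every representation $\rho$ of $L$, each $G$-equivariant layer $L^2(G;\rho)\to L^2(G;\sigma)$ with range in $\cH$ is convolutional.
\end{definition}

\begin{lemma}\label{lem:reduction}
In Definition \ref{def:forcing}, it is enough to consider layers with domain $L^2(G)$.
\end{lemma}

\begin{proof}
Let $\phi:L^2(G;\rho)\to\cH$ be a layer, let $\Pi$ be the orthogonal projection of $L^2(G,V_\rho)$ onto $L^2(G;\rho)$, and let $(v_a)$ be a basis of $V_\rho$. The maps $f\mapsto\phi\Pi(fv_a)$ are equivariant layers $L^2(G)\to\cH$. If they have kernels $\kappa_a$, then the matrix with columns $\kappa_a$ is a kernel for $\phi$.
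\end{proof}

Let $\phi:L^2(G)\to L^2(G;\sigma)$ be convolutional. For $f\in C_c(G)$, formula \eqref{eq:conv} gives the continuous representative of $\phi f$. Evaluating it on $K$ shows that the kernel $\kappa_\phi:G\to V_\sigma$ is unique almost everywhere, and that for each $k\in K$,
\begin{equation}\label{eq:constraint}
\kappa_\phi(kx)=\sigma(k)\kappa_\phi(x)\quad\text{for almost every }x.
\end{equation}

Fix a $K$-bi-invariant $\omega\in C_c^+(G)$, supported in the open subgroup $KG_0$, with $\omega^*=\omega$ and $\int\omega=1$. Let $\cW$ be the amalgam space of measurable functions $\kappa:G\to V_\sigma$ with
\[
\|\kappa\|_\cW:=\big\|\omega*|\kappa|\big\|_2<\infty .
\]
It is a Banach space, as absolutely convergent series converge by monotone convergence. Each $\beta\in C_c^+(G)$ is bounded by a finite positive combination of left translates of $\omega$, so $\|\beta*|\kappa|\|_2\le C_\beta\|\kappa\|_\cW$. Moreover, $\int|\kappa|(\beta*F)=\int(\beta^**|\kappa|)F$. A nonnegative function that is integrable against all nonnegative $F\in L^2(G)$ lies in $L^2(G)$. Hence, for domain $L^2(G)$, the conditions of Lemma \ref{lem:kernel} say exactly that $\kappa\in\cW$. From \eqref{eq:tonelli} we also get
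\begin{equation}\label{eq:local}
\|\kappa\star f\|_{L^1(U)}\le C_U\|\kappa\|_\cW\|f\|_2\qquad(U\subset G\text{ compact}).
\end{equation}

Let $\cN$ be the von Neumann algebra of all $G$-equivariant layers $L^2(G)\to L^2(G)$.

\begin{lemma}\label{lem:N}
Let $\phi:L^2(G)\to L^2(G;\sigma)$ be a layer such that $\phi T$ is convolutional for every $T\in\cN$. Then
\[
N(\phi):=\sup\{\|\kappa_{\phi T}\|_\cW: T\in\cN,\ \|T\|\le1\}<\infty .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:local}, the linear map $T\mapsto\kappa_{\phi T}$ from $\cN$ to $\cW$ has closed graph.
\end{proof}

We set $N(\phi)=\infty$ if some $\phi T$ is not convolutional. Note that $N(\phi)<\infty$ whenever the range of $\phi$ forces convolutions.

\subsection{Amenable subgroups with open orbits}\label{subsec:amenable}

The norm of $\cW$ is locally an $L^1$-norm, so it can be far smaller than the $L^2$-norm on concentrated kernels. An amenable subgroup lets us spread a kernel out by right translations. To control many translations at once, we use the noncommutative Grothendieck inequality \cite[Theorem 1.1]{Ha}: if $\Theta$ is a bounded bilinear form on a product of two $C^*$-algebras, then for all finite families $(T_i)$ and $(w_i)$,
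\begin{equation}\label{eq:GT}
\Big|\sum_i\Theta(T_i,w_i)\Big|\le\|\Theta\|
\Big(\big\|\textstyle\sum T_i^*T_i\big\|+\big\|\sum T_iT_i^*\big\|\Big)^{1/2}
\Big(\big\|\sum w_i^*w_i\big\|+\big\|\sum w_iw_i^*\big\|\Big)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:amenable}
Suppose that a closed amenable subgroup $Q\le G$ has only open orbits on $G/K$. Then there is a constant $C$ such that
\[
\|\kappa_\phi\|_2\le C\,N(\phi)
\]
for every layer $\phi:L^2(G)\to L^2(G;\sigma)$ with $N(\phi)<\infty$.
\end{proposition}

\begin{proof}
Write $\kappa=\kappa_\phi$. By \eqref{eq:constraint}, $|\kappa|^2$ is an increasing limit of nonnegative, left $K$-invariant, integrable functions. It therefore suffices to prove $\|q\|_1^{1/2}\le CN(\phi)$ for every nonzero $q\in L^1(G)$ with $0\le q\le|\kappa|^2$ and $m_K*q=q$.

\emph{Step 1: Averaging over $Q$.} By Reiter's property \cite{RS}, there are probability measures $\mu_n$ on $Q$ with $\|\delta_z*\mu_n-\mu_n\|\to0$ in total variation for each $z\in Q$. All double cosets $KyQ$ are open, hence also closed, so $G_0y\subseteq KyQ$. For $u\in\supp\omega$ and $y\in G$ we may thus write $uy=kyz$ with $k\in K$ and $z\in Q$. Then
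\[
\|m_K*(\delta_{uy}-\delta_y)*\mu_n\|\le\|\delta_z*\mu_n-\mu_n\|\longrightarrow0 .
\]
Integrate against $\omega(u)q(y)\dd u\dd y$. Since $\omega$ and $q$ are left $K$-invariant, dominated convergence gives $\|(\omega*q-q)*\mu_n\|_1\to0$. Right translation is continuous in $L^1(G)$, so there is a finitely supported probability measure $\mu=\sum_ic_i\delta_{y_i}$ such that $q'=q*\mu$ satisfies $\|\omega*q'-q'\|_1\le\frac12\|q\|_1$. Putting $b=(\omega*q')^{1/2}$, we obtain
\begin{equation}\label{eq:overlap}
\int_Gb\,\sqrt{q'}\dd g\ge\int_G\min(\omega*q',q')\dd g\ge\tfrac12\|q\|_1 .
\end{equation}

\emph{Step 2: The function $b$ is dominated.} Choose $\omega'\in C_c^+(G)$, depending only on $\omega$, with $\omega\le\lambda(u)\omega'$ for all $u\in\supp\omega$. Let $F=(\omega'*q')^{1/2}$, so that $\|F\|_2^2=\|\omega'\|_1\|q\|_1$. We have $b\le\lambda(u)F$ for $u\in\supp\omega$, and therefore $b\le\omega*F$. Consequently, for $T\in\cN$,
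\begin{equation}\label{eq:bbound}
\int_Gb\,|\kappa_{\phi T}|\dd g\le\int_GF\,(\omega*|\kappa_{\phi T}|)\dd g\le\|F\|_2N(\phi)\|T\| .
\end{equation}

\emph{Step 3: Grothendieck's inequality.} Let superscripts denote components in an orthonormal basis of $V_\sigma$. By \eqref{eq:bbound}, the bilinear forms
\[
\Theta_a(T,w)=\int_Gb\,\kappa_{\phi T}^a\,w\dd g
\]
on $\cN\times L^\infty(G)$ have norm at most $\|F\|_2N(\phi)$. Take $T_i=\sqrt{c_i}\,R(y_i)$, for which $\sum T_i^*T_i=\sum T_iT_i^*=1$. A change of variables gives $\kappa_{\phi R(y)}=R(y^{-1})\kappa$, so $\sum_i|\kappa^a_{\phi T_i}|^2=|\kappa^a|^2*\mu$. Apply \eqref{eq:GT} and take the supremum over all $(w_i)$ with $\sum|w_i|^2\le1$. This yields
\[
\int_Gb\,(|\kappa^a|^2*\mu)^{1/2}\dd g\le2\|F\|_2N(\phi).
\]
Since $\sqrt{q'}\le\sum_a(|\kappa^a|^2*\mu)^{1/2}$, comparison with \eqref{eq:overlap} gives
\[
\|q\|_1^{1/2}\le4(\dim\sigma)\,\|\omega'\|_1^{1/2}N(\phi).\qedhere
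\]
\end{proof}

\subsection{The semisimple part and its boundary}\label{subsec:boundary}

To see what happens when no such $Q$ exists, we need some structure theory. Let $\mathfrak g$ and $\fk$ be the Lie algebras of $G$ and $K$. By Mostow's theorem \cite{Mos}, a completely reducible group of automorphisms of $\mathfrak g$, such as $\Ad(K)$, preserves a Levi subalgebra. Let $\fs$ be the sum of the non-compact simple ideals of this Levi subalgebra. Let $\mathfrak r$ be the sum of its compact simple ideals and the radical of $\mathfrak g$. Then $\mathfrak g=\fs\oplus\mathfrak r$, the ideal $\mathfrak r$ is preserved by all automorphisms of $\mathfrak g$, and $\Ad(K)\fs=\fs$.

The adjoint action on $\mathfrak g/\mathfrak r\simeq\fs$ is a homomorphism
\[
\alpha:G\to\Aut(\fs)
\]
with surjective differential. Let $S$ be the identity component of $\Aut(\fs)$, and let $\widetilde S\le G$ be the analytic subgroup with Lie algebra $\fs$, which need not be closed. Then $\alpha(\widetilde S)=S$. On both $K$ and $\widetilde S$ we have $\alpha=\Ad|_\fs$ and $\Delta=1$. Derivations of $\fs$ are inner, so each $Y\in\fk$ splits, linearly in $Y$, as
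\begin{equation}\label{eq:split}
Y=Y'+Y'',\qquad Y'\in\fs,\quad[Y'',\fs]=0 .
\end{equation}

\begin{definition}
The \emph{boundary} $\cB$ is the set of minimal parabolic subalgebras of $\fs$, on which $G$ acts through $\alpha$. If $\fs=0$, it is a single point.
\end{definition}

This is the Furstenberg boundary of $G_0$. It is a compact connected homogeneous space of $S$. Until the end of Section \ref{subsec:construction}, we assume that
\begin{equation}\label{eq:standing}
K_0\text{ is not transitive on }\cB .
\end{equation}
In particular $\fs\ne0$. The $K_0$-orbits are closed and $\cB$ is connected, so no orbit is open. The notation $\lesssim$ hides constants, and $t^{O(1)}$ denotes a power of $t$. Both depend only on $G,K,\sigma$ and on auxiliary data that are fixed once and for all.

Let $\cX$ be the symmetric space of Cartan involutions of $\fs$, with distance $d$ and open balls $\ball(y,\cdot)$. The group $\Aut(\fs)$ acts on $\cX$ properly and isometrically, and $G$ acts through $\alpha$. By Cartan's fixed point theorem, $K$ fixes a point $o\in\cX$. The stabilizer $S_o$ of $o$ in $S$ is a maximal compact subgroup, and it is transitive on $\cB$. Give $\cB$ its unique $S_o$-invariant probability measure, which is then invariant under the stabilizer of $o$ in $\Aut(\fs)$.

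Let $\pi$ be the unitary quasi-regular representation of $\Aut(\fs)$, and of $G$, on $L^2(\cB)$. For $y=go\in\cX$, define
\[
p_y=\pi(g)1,\qquad \Xi(y)=\langle p_y,1\rangle,\qquad u_y=\int_Kp_{ky}\dd k,\qquad
\tau(y)=m_K\{k:d(ky,y)\le2\}.
\]
Thus $p_y$ is the square root of the Poisson kernel and $\Xi$ is Harish-Chandra's function.

Choose a restricted root space decomposition $\fs=\bar{\mathfrak n}\oplus\mathfrak p$, with $\mathfrak p=\mathfrak m\oplus\mathfrak a\oplus\mathfrak n$, adapted to $o$. Give $\fs$ the inner product defined by $o$ and the Killing form. Fix $H$ in the open positive chamber of $\mathfrak a$, scaled so that $a_t=e^{t\ad H}$ satisfies $d(a_to,o)=t$. Let $\gamma_1,\dots,\gamma_n>0$ be the values at $H$ of the positive roots, repeated with multiplicity, and put
\[
r=\tfrac12\sum_i\gamma_i,\qquad\gamma=\min_i\gamma_i .
\]
We use the following facts, in which $t$ is large and $w\in L^2(\cB)$ is nonnegative.

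\begin{enumerate}
\item[(F1)] $\|\lambda(F)\|\le\|\pi(F)\|$ for all nonnegative $F\in L^1(G)$. This is Herz's majorization principle \cite{Hz}. It holds because $\lambda$ is induced from the regular representation of the stabilizer of a point of $\cB$, and taking pointwise norms of sections majorizes its matrix coefficients by those of $\pi$.

\item[(F2)] For fixed $h\in C_c^+(G)$ we have $\pi(h)w\lesssim\langle w,1\rangle1$. Indeed, $\alpha$ pushes $h\dd g$ forward to a bounded, compactly supported density. That density lies below an $S_o$-bi-invariant one, and averaging over $S_o$ is the projection onto the constants.

\item[(F3)] $p_y\lesssim p_z$ when $d(y,z)\le1$. This holds because $\pi(g)1$ is bounded above and away from zero for $g$ in a compact set.

\item[(F4)] We have
\[
\Xi(a_to)\lesssim t^{O(1)}e^{-rt},\qquad\int_{\ball(o,t+1)}\Xi(z)^2\dd z\lesssim t^{O(1)},\qquad\vol\big(S_o\ball(a_to,1)\big)\gtrsim e^{2rt}.
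\]
These follow from two standard results \cite{GV}. For $X$ in the positive chamber, Harish-Chandra's estimate bounds $\Xi(e^{\ad X}o)$ by a polynomial in $|X|$ times $\prod_\chi e^{-\chi(X)/2}$, and the volume density in polar coordinates is proportional to $\prod_\chi\sinh\chi(X)$. Both products run over the positive roots with multiplicity.

\item[(F5)] $\int_{\ball(o,t+1)}\langle p_z,w\rangle^2\dd z\lesssim t^{O(1)}\|w\|^2$. Indeed, for $s\in S_o$, the Cauchy--Schwarz inequality gives $\langle p_{sz},w\rangle^2\le\Xi(z)\int_\cB p_{sz}w^2$. Since $\int_{S_o}p_{sz}\dd s=\Xi(z)1$, the average of the left side over $s$ is at most $\Xi(z)^2\|w\|^2$. Now use (F4). This is Herz's argument for rapid decay; see \cite{Hz,CPS}.
\end{enumerate}

The next lemma is the only place where \eqref{eq:standing} enters. It expresses that $K$-orbits far out in $\cX$ are exponentially thinner than $S_o$-orbits.

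\begin{lemma}\label{lem:points}
For each large integer $t$ there is a set $J_t\subset S_oa_to$ of $\lfloor e^{\gamma t/4}\rfloor$ points such that
\begin{enumerate}
\item[(a)] $\tau(y)^{-1/2}\,\Xi(y)\lesssim t^{O(1)}e^{-\gamma t/2}$ for all $y\in J_t$;
\item[(b)] $\sum_{y\in J_t}\tau(y)^{-1}\langle u_y,w\rangle^2\lesssim t^{O(1)}\|w\|^2$ for all nonnegative $w\in L^2(\cB)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:tau}
\tau(y)\gtrsim e^{-(2r-\gamma)t}\qquad\text{for all }y=sa_to,\ s\in S_o .
\end{equation}
For $Y\in\fk$, let $\Lambda_s(Y)$ be the $\bar{\mathfrak n}$-component of $s^{-1}Y'$. The linear maps $\Lambda_s:\fk\to\bar{\mathfrak n}$ are uniformly bounded. None is surjective, because the $K_0$-orbit of $s\mathfrak p\in\cB$ is not open.

Fix a small $\varepsilon>0$. In an orthonormal basis of root vectors, tile $\bar{\mathfrak n}$ by boxes with sides $\varepsilon e^{-\gamma_it}$. Each box has volume $\varepsilon^ne^{-2rt}$ and diameter $\lesssim e^{-\gamma t}$. The image under $\Lambda_s$ of the $\varepsilon$-ball of $\fk$ lies in a bounded part of a hyperplane. The boxes that meet it therefore have total volume $\lesssim e^{-\gamma t}$, and their number is $\lesssim e^{(2r-\gamma)t}$. So a subset of the $\varepsilon$-ball, of Lebesgue measure $\gtrsim e^{-(2r-\gamma)t}$, is mapped into a single box.

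Let $Y$ be a difference of two elements of this subset. The automorphism $a_t^{-1}$ multiplies the $i$th coordinate of $\bar{\mathfrak n}$ by $e^{\gamma_it}$, and it has norm at most one on $\mathfrak p$. Hence $Z=a_t^{-1}s^{-1}Y'$ satisfies $|Z|\le C\varepsilon$, with $C$ independent of $\varepsilon,s,t$. If $\varepsilon$ is small enough, then
\[
d(\exp(Y)y,y)=d(e^{\ad Z}o,o)\le2 .
\]
Since $\exp:\fk\to K$ is a diffeomorphism near $0$, this proves \eqref{eq:tau}. Together with (F4), it gives (a) at every point of $S_oa_to$.

Next, take a maximal set $J\subset S_oa_to$ for which the tubes $K\ball(y,1)$, $y\in J$, are disjoint. By maximality, the sets $K\ball(y,3)$, $y\in J$, cover $S_o\ball(a_to,1)$. The function $z\mapsto m_K\{k:d(z,ky)<5\}$ has integral $\vol\ball(o,5)$, and it is at least $\tau(y)$ on $K\ball(y,3)$. Thus $\vol(K\ball(y,3))\lesssim\tau(y)^{-1}$. Now (F4) and \eqref{eq:tau} give $|J|\gtrsim e^{\gamma t}$. Let $J_t$ be any subset of $J$ of the required size.

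For (b), put $\zeta_y(z)=m_K\{k:d(z,ky)<1\}$. This function vanishes outside $K\ball(y,1)$, has integral $\vol\ball(o,1)$, and is at most $\tau(y)$. By (F3), $u_y\lesssim\int_\cX\zeta_y(z)p_z\dd z$. The Cauchy--Schwarz inequality then gives
\[
\langle u_y,w\rangle^2\lesssim\tau(y)\int_{K\ball(y,1)}\langle p_z,w\rangle^2\dd z .
\]
The tubes are disjoint and lie in $\ball(o,t+1)$, so (b) follows from (F5).
\end{proof}

We must also transfer the quantity $\tau$ from $\cX$ back to $G$, and rule out cancellation caused by $\sigma$.

\begin{lemma}\label{lem:conjugation}
The following hold uniformly in $x\in\widetilde S$.
\begin{enumerate}
\item[(a)] There is a neighborhood $V$ of $e$ in $G$ such that $\|\sigma(k)-1\|\le\frac12$ whenever $k\in K$ and $x^{-1}kx\in V$.
\item[(b)] For each fixed open neighborhood $V'$ of $e$, we have $m_K\{k:x^{-1}kx\in V'\}\gtrsim\tau(xo)$.
\end{enumerate}
\end{lemma}

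\begin{proof}
We claim that, for sequences $x_j\in\widetilde S$ and $k_j\in K$,
\begin{equation}\label{eq:claim}
k_j\to z\quad\text{and}\quad\alpha(x_j^{-1}k_jx_j)\to1\qquad\Longrightarrow\qquad x_j^{-1}k_jx_j\to z .
\end{equation}
Conjugation preserves characteristic polynomials, so $\alpha(z)$ is unipotent. It lies in a compact group, so $\alpha(z)=1$, and $z$ commutes with $\widetilde S$. For large $j$, write $k_j=z\exp Y_j$ with $Y_j\to0$ in $\fk$. By \eqref{eq:split},
\[
x_j^{-1}k_jx_j=z\exp(Z_j)\exp(Y_j''),\qquad Z_j=\Ad(x_j^{-1})Y_j'\in\fs .
\]
On $\fs$ we have $e^{\ad Z_j}=\alpha(x_j^{-1}k_jx_j)\to1$. The eigenvalues of $\ad Z_j$ are those of $\ad Y_j'$, which tend to zero. So $\ad Z_j$ is eventually the principal logarithm of $e^{\ad Z_j}$. It follows that $Z_j\to0$, which proves \eqref{eq:claim}.

If (a) failed, we would have $x_j^{-1}k_jx_j\to e$ with $\|\sigma(k_j)-1\|>\frac12$. By \eqref{eq:claim}, every limit point of $(k_j)$ would equal $e$, a contradiction.

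By \eqref{eq:claim} with $z=e$, there is an identity neighborhood $\Omega$ in $K\times\Aut(\fs)$, independent of $x$, such that $(k,\alpha(x^{-1}kx))\in\Omega$ implies $x^{-1}kx\in V'$. The homomorphism $k\mapsto(k,\alpha(x^{-1}kx))$ sends $\{k:d(kxo,xo)\le2\}$ into the fixed compact set $K\times\{g:d(go,o)\le2\}$. Cover this set by finitely many open sets $O$ with $O^{-1}O\subseteq\Omega$. The preimage of one of them has measure $\gtrsim\tau(xo)$. Translating that preimage by the inverse of one of its elements gives (b).
\end{proof}

\subsection{A subspace without a reproducing kernel}\label{subsec:construction}

We now turn the points of Lemma \ref{lem:points} into layers. Fix a unit vector $v_0\in V_\sigma$ and let $\nu$ be the $V_\sigma$-valued measure $\sigma(k)v_0\dd k$ on $K$. Fix $h\in C_c^+(G)$, and write $\check h(g)=h(g^{-1})$ and $h_3=h*h*h$. We take the support of $h$ so close to $e$ that $\langle\lambda(g)h_3,h_3\rangle=0$ for $g$ outside the set $V$ of Lemma \ref{lem:conjugation}(a).

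For each $y\in\cX$, choose $x\in\widetilde S$ with $xo=y$, and define
\[
A_yf=(\nu*\delta_x*h*h)\star f,\qquad\xi_y=A_y\check h .
\]
The kernel is continuous, compactly supported and satisfies \eqref{eq:constraint}. Hence $A_y$ is a convolutional layer $L^2(G)\to L^2(G;\sigma)$. Directly from \eqref{eq:conv},
\begin{equation}\label{eq:xi}
\xi_y(g)=(\nu*\delta_x*h_3)(g^{-1}).
\end{equation}
Since $\Delta=1$ on $K$ and $\widetilde S$, the function $\Delta$ is bounded above and away from zero on $\supp\xi_y$, uniformly in $y$.

\begin{lemma}\label{lem:layers}
These layers have the following properties.
\begin{enumerate}
\item[(a)] $N(A_y)\lesssim\Xi(y)$.
\item[(b)] $\|\xi_y\|^2\gtrsim\tau(y)$.
\item[(c)] $\displaystyle\sum_{y\in J_t}\tau(y)^{-1}\int_G|\langle\lambda(g)\xi_y,f\rangle|^2\dd g\lesssim t^{O(1)}\|f\|^2$ for all $f\in L^2(G;\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T\in\cN$ be a contraction and put $h_T=\overline{T^*h}$, so that $\|h_T\|_2\le\|h\|_2$. By equivariance,
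\[
(h\star Tf)(g)=\langle\lambda(g^{-1})f,T^*h\rangle=(h_T\star f)(g).
\]
Composition of the operators $\kappa\star\cdot$ corresponds to convolution of their kernels. So $A_yT$ is convolutional, with the square-integrable kernel $\nu*\delta_x*h*h_T$. Using $\omega*m_K=\omega$, then (F1), and then (F2) twice, we get
\[
\|\kappa_{A_yT}\|_\cW\le\big\|\omega*\delta_x*h*|h_T|\big\|_2\le\|\pi(\omega)\pi(x)\pi(h)\|\,\|h\|_2\lesssim\langle\pi(x)1,1\rangle=\Xi(y).
\]

(b) By \eqref{eq:xi} and the bounds on $\Delta$,
\[
\|\xi_y\|^2\gtrsim\|\nu*\delta_x*h_3\|_2^2=\int_K\langle\sigma(k)v_0,v_0\rangle\,\langle\lambda(x^{-1}kx)h_3,h_3\rangle\dd k .
\]
The second factor is nonnegative. Where it is nonzero, the first factor has real part at least $\frac12$, by Lemma \ref{lem:conjugation}(a). The second factor exceeds $\frac12\|h_3\|_2^2$ when $x^{-1}kx$ lies in a fixed neighborhood of $e$. Lemma \ref{lem:conjugation}(b) now gives the bound.

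(c) Put $F_y=m_K*\delta_x*h_3$. By \eqref{eq:xi} and the bounds on $\Delta$,
\[
|\langle\lambda(g)\xi_y,f\rangle|\le\int_GF_y(z^{-1})|f(gz)|\dd z\lesssim\big(R(F_y^*)|f|\big)(g).
\]
So the sum in (c) is $\lesssim\|R(F)\|\,\|f\|^2$, where $F=\sum_{y\in J_t}\tau(y)^{-1}F_y*F_y^*$ is a nonnegative function. Since $R$ is equivalent to $\lambda$, (F1) gives
\[
\|R(F)\|\le\|\pi(F)\|=\sup_{w\ge0,\ \|w\|=1}\ \sum_{y\in J_t}\tau(y)^{-1}\|\pi(F_y^*)w\|^2 .
\]
By (F2), $\pi(F_y^*)w=\pi(h_3^*)\pi(x^{-1})\pi(m_K)w\lesssim\langle w,u_y\rangle1$. Lemma \ref{lem:points}(b) completes the proof.
\end{proof}

We want a subspace that nearly contains every $\xi_y$, and such that all layers into it can be expanded in the $A_y$. A spectral subspace achieves both.

\begin{proposition}\label{prop:construction}
If $K_0$ is not transitive on $\cB$, then $L^2(G;\sigma)$ has a closed invariant subspace that forces convolutions and is not a RKHS.
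\end{proposition}

\begin{proof}
Enumerate the union of the sets $J_t$, over all large integers $t$, as $y_1,y_2,\dots$. Put
\[
D_j=M\tau(y_j)^{-1/2}A_{y_j},
\]
where the constant $M$ is chosen below. By Lemmas \ref{lem:points}(a) and \ref{lem:layers}(a),
\begin{equation}\label{eq:summable}
\sum_jN(D_j)\lesssim M\sum_te^{\gamma t/4}\,t^{O(1)}e^{-\gamma t/2}<\infty .
\end{equation}
The operators $E_n=(1+\sum_{j\le n}D_jD_j^*)^{-1}$ form a decreasing sequence of positive equivariant contractions on $L^2(G;\sigma)$. Let $E$ be their strong limit, let $P$ be the spectral projection of $E$ for the interval $[0,\frac12]$, and let $\cH$ be the range of $P$. This is a closed invariant subspace.

\emph{Step 1: $\cH$ forces convolutions.} By Lemma \ref{lem:reduction}, it suffices to consider a layer $\phi:L^2(G)\to\cH$. The operator $1-E$ is invertible on $\cH$, so $\phi=(1-E)\psi$ for an equivariant layer $\psi$. We have
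\[
(1-E_n)\psi=\sum_{j\le n}D_jT_{j,n},\qquad T_{j,n}=D_j^*E_n\psi\in\cN .
\]
For $j\le n$, the inequality $E_nD_jD_j^*E_n\le E_n-E_n^2\le1$ shows that $\|T_{j,n}\|\le\|\psi\|$. As $n\to\infty$, the operator $T_{j,n}$ converges strongly to $T_j=D_j^*E\psi$, so $\|T_j\|\le\|\psi\|$ as well. By \eqref{eq:local},
\[
\|D_jT_{j,n}f\|_{L^1(U)}\le C_UN(D_j)\|\psi\|\,\|f\|_2
\]
for each compact $U$ and each $f\in L^2(G)$. These bounds are summable in $j$ by \eqref{eq:summable}. Dominated convergence for series therefore gives $\phi f=\sum_jD_jT_jf$ in $L^1_{\mathrm{loc}}$. Again by \eqref{eq:summable}, the series $\kappa=\sum_j\kappa_{D_jT_j}$ converges in $\cW$. It follows from \eqref{eq:local} that $\phi f=\kappa\star f$.

\emph{Step 2: $\cH$ nearly contains the vectors $\xi_y$.} Let $y=y_j$, so that $\xi_y=M^{-1}\tau(y)^{1/2}D_j\check h$. We have
\[
1-P\le2E\le2(1+D_jD_j^*)^{-1}\qquad\text{and}\qquad D_j^*(1+D_jD_j^*)^{-1}D_j\le1 .
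\]
Hence $\|(1-P)\xi_y\|^2\le2M^{-2}\tau(y)\|\check h\|_2^2$. By Lemma \ref{lem:layers}(b), we can fix $M$ so large that $\|(1-P)\xi_y\|\le\frac12\|\xi_y\|$ for all $j$. The restriction of $P\xi_y$ to $\supp\xi_y$ then has norm at least $\frac12\|\xi_y\|$. Since $\Delta$ is uniformly bounded on that set,
\begin{equation}\label{eq:lower}
\int_G|(P\xi_y)(g^{-1})|^2\dd g=\int_G|P\xi_y|^2\Delta^{-1}\dd g\gtrsim\tau(y).
\end{equation}

\emph{Step 3: $\cH$ is not a RKHS.} Suppose that it is. Then there are $\varphi_1,\dots,\varphi_{\dim\sigma}\in\cH$ with $f^a(e)=\langle f,\varphi_a\rangle$ for all $f\in\cH$. By invariance, $(P\xi_y)^a(g^{-1})=\langle\lambda(g)\xi_y,\varphi_a\rangle$. Divide \eqref{eq:lower} by $\tau(y)$, sum over $y\in J_t$, and apply Lemma \ref{lem:layers}(c). The result is
\[
\lfloor e^{\gamma t/4}\rfloor\lesssim t^{O(1)}\sum_a\|\varphi_a\|^2,
\]
which is false for large $t$.
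\end{proof}

\subsection{Optimality of the RKHS criterion}\label{subsec:main}

We now drop the assumption \eqref{eq:standing} and state the main theorem.

\begin{theorem}\label{thm:main}
Let $G$ be a second countable Lie group, let $K\le G$ be compact, and let $\sigma$ be a nonzero finite-dimensional unitary representation of $K$. The following are equivalent.
\begin{enumerate}
\item[(i)] A closed invariant subspace of $L^2(G;\sigma)$ forces convolutions if and only if it is a RKHS.
\item[(ii)] Every $G$-equivariant layer $L^2(G)\to L^2(G;\sigma)$ whose range, closed or not, forces convolutions has a square-integrable kernel.
\item[(iii)] Some closed amenable subgroup of $G$ has only open orbits on $G/K$.
\item[(iv)] $K_0$ is transitive on the boundary $\cB$.
\end{enumerate}
In particular, \textup{(i)} and \textup{(ii)} do not depend on $\sigma$.
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(ii). Combine Lemma \ref{lem:N} and Proposition \ref{prop:amenable}.

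(ii)$\Rightarrow$(i). Every RKHS forces convolutions, by Theorem \ref{thm:exact}. Conversely, suppose that the closed invariant subspace $\cH$ forces convolutions. Let $P$ be the orthogonal projection of $L^2(G,V_\sigma)$ onto $\cH$, and let $(v_a)$ be an orthonormal basis of $V_\sigma$. By (ii), the layers $f\mapsto P(fv_a)$ have square-integrable kernels $\kappa_a$. Each $f\in\cH$ equals $\sum_a\kappa_a\star f^a$, which is continuous and bounded by $\|f\|\sum_a\|\kappa_a\|_2$. So $\cH$ is a RKHS.

(i)$\Rightarrow$(iv). This is Proposition \ref{prop:construction}.

(iv)$\Rightarrow$(iii). Let $Q$ be the stabilizer in $G_0$ of a point of $\cB$. The identity component $G_{\mathfrak r}$ of $G_0\cap\ker\alpha$ has Lie algebra $\mathfrak r$. It is compact modulo its radical, hence amenable. The quotient $(G_0\cap\ker\alpha)/G_{\mathfrak r}$ is a discrete normal subgroup of the connected group $G_0/G_{\mathfrak r}$, hence abelian. Finally, $\alpha(Q)$ is a minimal parabolic subgroup of $S$, which is amenable (and trivial if $\fs=0$). So $Q$ is amenable.

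For each $x\in G$, the subgroup $xK_0x^{-1}$ of $G_0$ is transitive on $\cB$. Therefore $G_0=QxK_0x^{-1}$, and $QxK=G_0xK$ is open.
\end{proof}

\subsubsection{Amenable groups and Gelfand pairs}

For many of the spaces on which GCNNs are used, the theorem says that the class of subspaces in the RKHS criterion cannot be enlarged.

\begin{corollary}
Suppose that $G_0$ is amenable, or that $(G,K)$ is a Gelfand pair. Then a closed invariant subspace of $L^2(G;\sigma)$ forces convolutions if and only if it is a RKHS.
\end{corollary}

\begin{proof}
In the first case, take $Q=G_0$ in (iii). In the second case, a theorem of Monod \cite{Mon} gives a closed amenable subgroup $Q$ with $G=KQ$, and this subgroup is transitive on $G/K$.
\end{proof}

This covers compact, abelian and solvable Lie groups, the Euclidean and similarity groups, and all Riemannian symmetric spaces with their isometry groups.

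\subsubsection{Non-amenable groups}

For feature maps on the group itself, the dichotomy takes a simple form. By Lemma \ref{lem:reduction}, it then concerns only layers $L^2(G)\to L^2(G)$.

\begin{corollary}\label{cor:trivialK}
The space $L^2(G)$ has a closed invariant subspace that forces convolutions and is not a RKHS if and only if $G_0$ is not amenable.
\end{corollary}

\begin{proof}
For trivial $K$, condition (iii) says that $G$ has an open amenable subgroup. This holds exactly when $G_0$ is amenable.
\end{proof}

\begin{remark}
Suppose that $G$ is unimodular and of type I. A closed invariant subspace of $L^2(G)$ is a RKHS exactly when its \emph{bandwidth} is finite \cite[Proposition 2.40 and Theorem 4.22]{Fu}. Here the bandwidth is the integral of $\rank\hat P$ over the unitary dual with respect to Plancherel measure, where $\hat P$ is the field of projections defining the subspace. On $SL(2,\mathbb{R})$ and on the Lorentz group, Corollary \ref{cor:trivialK} thus gives subspaces of infinite bandwidth into which every equivariant layer is convolutional.
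\end{remark}

\begin{example}
Let $G=SO_0(n,1)$ with $n\ge2$, and let $K\le SO(n)$ be closed. Here $\cB=S^{n-1}$, so the RKHS criterion is optimal exactly when $K_0$ is transitive on the sphere. It is optimal for $K=SO(n)$, and also for $K=U(m)\le SO(2m)$. For $n=3$ and $K=SO(2)$, it is not optimal on any nonzero homogeneous vector bundle.
\end{example}

\section{Discussion}\label{sec:discussion}

The RKHS criterion can be read as a statement about layers or as a statement about subspaces, and we have sharpened it in both readings. For layers, Theorem \ref{thm:exact} gives an exact condition that is the same for all groups and stabilizers. For subspaces, the answer depends on the geometry of $G/K$. By Theorem \ref{thm:main}, reproducing kernels account for all closed invariant subspaces that force convolutions precisely when an amenable subgroup acts with open orbits.

Theorem \ref{thm:main} is proved only for Lie groups and compact stabilizers. The construction in Sections \ref{subsec:boundary}--\ref{subsec:construction} relies on semisimple structure theory, and we do not know the corresponding classification for totally disconnected groups. The necessity of the RKHS condition is obtained by testing with inputs from $L^2(G)$, and we make no claim about it when the input is confined to one prescribed bundle with nontrivial stabilizer. Finally, when condition (iii) fails, it remains open to describe all subspaces that force convolutions in terms of the Plancherel transform.

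\end{document}
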